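# Perfect Sampling from the Edge-Weighted Potts Model in Bounded Time

Claude

*Autonomous unpublished manuscript*

# Abstract

A perfect sampling algorithm returns a sample with exactly the desired distribution. The known efficient algorithms for the anti-ferromagnetic Potts model are efficient only on average: no polynomial bounds the length of every run. We determine when such a bound is possible. Our algorithms are non-uniform and take the weights of the model as real inputs. In one step they may draw a uniform real, make a comparison, or evaluate any rational function of two variables.

Our main result is that, in this model, the worst-case time needed to sample exactly from a distribution with a multi-affine partition function is polynomially equivalent to the border complexity of that partition function. This holds on every open set of weights bounded away from zero and infinity, however small. Consequently, for every $q\ge2$ and $0<B_0<B_1$, the $q$-state Potts model on graphs of maximum degree three, with separate edge weights in $(B_0,B_1)$, has a perfect sampler with polynomial worst-case run-time if and only if $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$, that is, if and only if the border form of Valiant's conjecture is false.

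# 1 Introduction

The $q$-state Potts model describes a system of variables, one for each vertex of a graph $G=(V,E)$, which interact along the edges. Each edge $e$ carries a weight $B_e>0$. The Gibbs distribution gives a colouring $x:V\to[q]$ the probability

$$\mu_G(x)=\frac1{Z_G}\prod_{e\text{ monochromatic in }x}B_e,$$

where the normalizing constant $Z_G$ is the partition function. The model is anti-ferromagnetic when all the weights are less than one.

An efficient algorithm for the partition functions of the model, with some colours pinned, gives an efficient sampler: colour the vertices one at a time, using the exact conditional probabilities. This sampler makes no error, never fails, and finishes by a deadline known in advance. The samplers used when counting is hard give up at least one of these three guarantees. We ask whether they must.

## 1.1 Approximate Sampling

Markov chain Monte Carlo keeps the deadline and accepts a small error. For graphs of maximum degree $\Delta$, Jerrum [14] proved that the Glauber dynamics on proper colourings mixes rapidly when $q>2\Delta$. Boban et al. [6] have recently proved optimal mixing for the Potts model with common weight $B\in[0,1]$ when $q\ge(1+\delta)(1-B)\Delta$ and $\Delta$ is large in terms of $B$ and $\delta$.

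## 1.2 Perfect Sampling

Perfect samplers remove the error and give up the deadline. Propp and Wilson's coupling from the past [22] was applied to the Potts model by Huber [13], using bounding chains. The thesis [2], which is our starting point, extends the method of Bhandari and Chakraborty [3] to $q>2\Delta$ and $1-\frac{q-2\Delta}{\Delta}<B<1$. It motivates sampling by the hardness of exact counting, although its reduction reaches only approximate counting. It ends by asking whether there are parameters at which approximate sampling is possible and perfect sampling is not.

If efficiency means expected time, the answer is now largely known to be no. Göbel, Liu, Manurangsi and Pappik [12] turn rapidly mixing chains into perfect samplers with polynomial expected run-time, and ask whether any complexity separation between the two tasks exists. Liu, Wang, Yin and Zhou [19] obtain linear expected time on bounded-degree graphs under coupling independence and a lower bound on the marginals. The older generator of Jerrum, Valiant and Vazirani [15] has a deadline, but may report failure.

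We require all three guarantees. With fair bits alone this is impossible for a trivial reason, since a bounded number of bits gives only dyadic probabilities [17]. The algorithms of [2, 13], however, are written with real weights and uniform random reals, and in that setting there is no such obstruction. Output probabilities are then volumes. They can be transcendental, as in $\mathbb P(u_1u_2<\lambda)=\lambda-\lambda\log\lambda$ for $0<\lambda<1$. They can have poles when no division is performed, as in $\mathbb P(\lambda u_1<1)=1/\lambda$ for $\lambda>1$. They can also be hard to compute: choosing a random permutation $\sigma$ of $[k]$ and accepting with probability $\prod_i\lambda_{i\sigma(i)}$ gives $\operatorname{per}(\lambda)/k!$. It is therefore not evident that a sampler needs to know anything about $Z_G$.

## 1.3 Overview

Chapter 2 defines samplers and border complexity. Chapter 3 proves that the denominator of a rational output probability has small border complexity. Chapter 4 proves a converse, using a random point on a small contour to cancel the error of an approximating circuit exactly. Chapter 5 applies both results to the Potts model.

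Throughout, *sampler* has the meaning of Definition 3. Samplers are non-uniform, may evaluate any rational function of two variables in one step, and their run-time is the worst case over all random choices.

**Theorem 1.** *Fix an integer $q\ge2$ and reals $0<B_0<B_1$. The following are equivalent.*

1. *There is a polynomial $p$ such that every $N$-vertex graph $G$ of maximum degree at most three has a sampler with run-time at most $p(N)$ which, on input any edge weights in $(B_0,B_1)^E$, outputs an exact sample from $\mu_G$.*
2. *The same holds with no restriction on the degree.*
3. *$\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$ over $\mathbb C$.*

Statement 3 is conjectured to be false [7]; a determinantal version of this conjecture is the target of the programme of Mulmuley and Sohoni [20]. Under the conjecture, Theorem 1 separates approximate from bounded-time perfect sampling at arbitrarily high temperatures.

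The theorem follows from a characterization that needs no hypothesis. Let $Z(\lambda)=\sum_{S\subseteq[n]}a_S\lambda^S$ be a non-zero polynomial with $a_S\ge0$, where $\lambda^S=\prod_{i\in S}\lambda_i$. Put $\mu_\lambda(S)=a_S\lambda^S/Z(\lambda)$, and write $\underline L(Z)$ for the border complexity of $Z$. We use $\mathrm{poly}(\cdot)$ for a polynomial bound with absolute constants.

**Theorem 2.** *Let $U$ be a non-empty open set contained in a compact subset of $(0,\infty)^n$. Let $T$ be the least run-time of a sampler whose output has distribution $\mu_\lambda$ for every input $\lambda\in U$. Then*

$$\underline L(Z)\le\mathrm{poly}(n,T)\qquad\text{and}\qquad T=O\big(n^2(n+\underline L(Z))\big).$$

Neither bound depends on $U$. Bounded-time perfect sampling therefore has no computational phase transition in this model: a sampler for one tiny box of weights yields a sampler for every compact box, with polynomial overhead.

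# 2 Counting and Sampling

In Section 2.1 we fix the model of computation. In Section 2.2 we recall the relevant algebraic complexity measure and record two standard lemmas.

## 2.1 Samplers

**Definition 3.** A *sampler* with inputs $\lambda_1,\dots,\lambda_n\in\mathbb R$ is a finite rooted tree whose leaves are labelled by outputs. A *value* at a node is an input or a number created earlier on the path from the root. Each internal node is of one of three kinds.

- A *seed node* creates an independent uniform number in $[0,1]$.
- A *computation node* creates $R_1(a,b)/R_2(a,b)$. Here $a,b$ are values and $R_1,R_2$ are real polynomials, of any degree, attached to the node.
- A *test node* branches three ways on the sign of a value.

The *run-time* is the depth of the tree. For every input under consideration, we require that a division by zero has probability zero.

Consider a real RAM program that uses real constants, the four arithmetic operations, comparisons and uniform seeds. If it always stops within $T$ steps on a given graph, it unrolls into a sampler with run-time $O(T)$. Our lower bounds therefore apply to all such programs. The model has no rounding, roots or transcendental functions.

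## 2.2 Border Complexity

An arithmetic circuit uses additions, multiplications and arbitrary complex constants. Its size is its number of gates.

**Definition 4.** The *border complexity* $\underline L(F)$ is the least $s$ such that $F$ is a coefficientwise limit of polynomials with circuits of size at most $s$. The class $\overline{\mathrm{VP}}$ consists of the families with polynomially many variables, polynomial degree and polynomial border complexity.

The class $\mathrm{VNP}$ consists of the sums over Boolean vectors of polynomials with polynomial degree and polynomial-size circuits. The permanent is $\mathrm{VNP}$-complete [23], so $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$ if and only if $\underline L(\operatorname{per}_k)$ is polynomially bounded.

If $F$ has a circuit of size $s$, then its part of degree at most $k$ in any chosen variables has a circuit of size $O(k^2s)$; this is Strassen's homogenization [8]. Sums, products, substitutions and truncations are continuous on polynomials of bounded degree, so the usual size bounds for these operations also hold for $\underline L$.

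**Lemma 5** (Alder [1]; see [7])**.** *If $\underline L(Z)\le s$, there is a circuit of size at most $s$, whose constants are Laurent polynomials in $\epsilon$, which computes some $F\in\mathbb C[\lambda,\epsilon]$ with $F(\lambda,0)=Z(\lambda)$.*

A *generalized circuit* is one whose gates may be arbitrary polynomials in at most four variables.

**Lemma 6.** *Suppose $F$ has $n$ variables and a generalized circuit of size $s$.*

1. *Its first partial derivatives have a generalized circuit of size $O(ns)$.*
2. *Its Taylor polynomial of degree $k$, at any point, has an ordinary circuit of size $\mathrm{poly}(n,s,k)$.*

*Proof.* The first claim is the chain rule, since the derivatives of a gate are again gates. For the second, evaluate the circuit at the given point. Replace each gate by its Taylor polynomial of degree $k$ about the values of its arguments, which takes $O(k^4)$ ordinary operations. The output is unchanged up to terms of order $k+1$, and homogenization removes those terms. □

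# 3 From Sampling to Counting

The example of the permanent in Section 1.2 shows that randomness can produce hard numerators. This chapter shows that it cannot produce hard denominators.

**Theorem 7.** *Let $A,P\in\mathbb R[\lambda_1,\dots,\lambda_n]$ be coprime, with $P$ squarefree of degree $d$. Suppose a sampler with run-time $T$ returns a certain output with probability $A(\lambda)/P(\lambda)$, for all $\lambda$ in a non-empty open set $U\subseteq\mathbb R^n$. Then $\underline L(P)\le\mathrm{poly}(n,T,d)$.*

We may assume $n\ge2$ and $d\ge1$. In Section 3.1 we write the probability as a sum of volumes, and in Section 3.2 we smooth their boundaries. In Section 3.3 we continue each volume to complex inputs, away from a hypersurface. The poles of $A/P$ must lie on these hypersurfaces, whose branches we compute by small circuits in Section 3.4.

Treating a semi-algebraic volume as a limit of periods of smooth hypersurfaces follows Lairez, Mezzarobba and Safey El Din [18]. Locating the singularities of periods by critical point equations is classical [21]. The use of Newton iteration to compute factors is due to Kaltofen [16]. Bürgisser [7] combined it with a perturbation to bound the border complexity of low-degree factors of arbitrary circuits, and Section 3.4 adapts his argument to a system of critical point equations.

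## 3.1 Leaves and Volumes

Put $m=T+2$ and let $u_1,\dots,u_m$ be the seeds in the order drawn, padded with unused ones.

**Lemma 8.** *For almost every $\lambda\in U$, the probability of the given output is a finite sum of volumes $V(\lambda)=\operatorname{vol}\Omega_\lambda$, where*

$$\Omega_\lambda=\{u\in\mathbb R^m: f_j(\lambda,u)>0\text{ for all }j\}.$$

*In each term, the real polynomials $f_j$ include $u_i(1-u_i)$ for every $i$. Their product $f$ is non-zero and has a generalized circuit of size $O(m)$.*

*Proof.* Fix a leaf with the given label. Represent each value on its path by a numerator and a denominator in $\mathbb R[\lambda,u]$, giving inputs and seeds denominator one. At a computation node with arguments $a_1/a_2$ and $b_1/b_2$, use the pair

$$(a_2b_2)^{\delta}R_i(a_1/a_2,\,b_1/b_2),\qquad i=1,2,$$

where $\delta$ bounds the degrees of $R_1$ and $R_2$. These are two generalized gates.

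The run reaches the leaf without dividing by zero exactly when two conditions hold. Every denominator has positive square, and at each test the product of numerator and denominator has the prescribed sign.

Suppose a test prescribes the sign zero. If the product is the zero polynomial, drop the condition. Otherwise the leaf has probability zero for almost every $\lambda$, and we discard it. The remaining conditions are $O(m)$ strict inequalities, to which we add $u_i(1-u_i)>0$. If one of these polynomials is zero, we discard the leaf. □

Make an invertible real linear change of coordinates and write $\lambda=(\lambda',y)$, with $y$ the last coordinate. This changes circuit sizes by $O(n^2)$. For a generic change, $P$ has degree $d$ in $y$, and each product $f$ which involves $\lambda$ has $\partial f/\partial y\ne0$.

If $f$ does not involve $\lambda$, neither do its factors, and $V$ is constant. Until the end of Section 3.4 we fix a term of the other kind.

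## 3.2 Smoothing the Boundary

Choose an integer $D>\deg_uf$. For $b\in(0,1)^{m+1}$, define

$$h(u)=b_0+\sum_ib_iu_i+\sum_iu_i^D,\qquad g=f-\epsilon h,\qquad \Gamma=\frac{\partial f}{\partial y}\cdot\det\nabla_u^2g.$$

The polynomial $h$ is positive on $[0,1]^m$. The polynomial $\Gamma(\lambda,\epsilon,u)$ does not depend on $b$, and it is non-zero because its coefficient of $\epsilon^m$ is non-zero. Let $X_{\lambda,\epsilon}=\{u\in\mathbb C^m:g=0\}$.

**Lemma 9.** *We can choose $b$, a squarefree polynomial $Q(\lambda,\epsilon)$ not divisible by $\epsilon$, and a non-zero polynomial $H_0(\lambda',\epsilon)$, so that the following hold for all complex $\lambda$ and $\epsilon\ne0$.*

1. *$Q(\lambda,\epsilon)=0$ if and only if $g=\nabla_ug=0$ has a solution $u\in\mathbb C^m$.*
2. *If $Q(\lambda,\epsilon)\neq0$, the projective closure of $X_{\lambda,\epsilon}$ is smooth and transverse to the hyperplane at infinity.*
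3. *If $g=\nabla_ug=\Gamma=0$ at $(\lambda,\epsilon,u)$, then $H_0(\lambda',\epsilon)=0$.*

*Proof.* For $\epsilon\ne0$, the equations $g=\nabla_ug=0$ determine $b$ as a regular function of $(\lambda,\epsilon,u)$. Their solution set for a given $b$ is therefore a fibre of a morphism

$$\mathbb C^n\times\mathbb C^*\times\mathbb C^m\longrightarrow\mathbb C^{m+1}.$$

For $b$ outside a proper algebraic set, this fibre has dimension at most $n$. Applying the same count to the hypersurface $\Gamma=0$, the part of the fibre on which $\Gamma$ vanishes has dimension at most $n-1$. Choose such a $b$ in $(0,1)^{m+1}$. The projection of this smaller set to $(\lambda',\epsilon)\in\mathbb C^n$ lies in a hypersurface, which gives $H_0$.

The part of $g$ of degree $D$ in $u$ is $-\epsilon\sum_iu_i^D$. The projective closure thus meets infinity in the smooth Fermat hypersurface, so it is smooth and transverse there. The discriminant of the homogenization of $g$ is a polynomial in $(\lambda,\epsilon)$ which vanishes exactly when this closure is singular [11]. For $\epsilon\neq0$, this means that $g=\nabla_ug=0$ has a solution. The discriminant is non-zero because the solution set has dimension at most $n$. Remove its factors of $\epsilon$ and its repeated factors to obtain $Q$. □

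We define the non-zero polynomial

$$\Lambda(\lambda)=Q(\lambda,0).$$

## 3.3 Analytic Continuation

We use the theorem of Comte, Lion and Rolin [9] that the volume of the fibres of a bounded semi-algebraic family is a polynomial in globally subanalytic functions and their logarithms. In one variable these functions have convergent Puiseux expansions. The volume $v(\epsilon)$ of a one-parameter family therefore satisfies, for small $\epsilon>0$,

$$v(\epsilon)=\sum_{j<k}\alpha_j(\epsilon^{1/k})(\log\epsilon)^j,\tag{1}$$

for some integer $k$ and functions $\alpha_j$ meromorphic at zero. If (1) holds for $k$, it holds for every multiple of $k$. If $v$ has a finite limit as $\epsilon\downarrow0$, comparison of growth rates shows that this limit is the constant Laurent coefficient of $\alpha_0$.

**Lemma 10.** *Let $\mathcal D\subseteq\mathbb C^n$ be a bounded simply connected domain whose closure contains no zero of $\Lambda$. Let $\mathcal D_{\mathbb R}\subseteq\mathcal D$ be an open ball of $\mathbb R^n$. There are holomorphic functions $V^{(1)},V^{(2)},\dots$ on $\mathcal D$ with the following property. For each $\lambda\in\mathcal D_{\mathbb R}$ there is $k_0$ such that $V^{(k)}(\lambda)=V(\lambda)$ for every multiple $k$ of $k_0$.*

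*Proof.* By compactness, there is $r>0$ such that $Q$ has no zero in $\mathcal D\times\{|\epsilon|<r\}$. For $\lambda\in\mathcal D_{\mathbb R}$ and $0<\epsilon<r$, let

$$M_{\lambda,\epsilon}=\{u\in\Omega_\lambda:g\ge0\},\qquad v(\lambda,\epsilon)=\operatorname{vol}M_{\lambda,\epsilon}.$$

As $\epsilon\downarrow0$ these sets increase to $\Omega_\lambda$, so $v(\lambda,\epsilon)\to V(\lambda)$.

*The smoothed volume is a period.* At a point of $[0,1]^m$ where $g\ge0$, we have $f\ge\epsilon h>0$, so no $f_j$ vanishes. The union of the $M_{\lambda,\epsilon}$ is therefore closed in $\mathcal D_{\mathbb R}\times(0,r)\times[0,1]^m$. Also, $\nabla_ug\ne0$ wherever $g=0$. Hence each $M_{\lambda,\epsilon}$ is a compact manifold with boundary, and the boundaries form a smoothly varying family of cycles in $X_{\lambda,\epsilon}$. By Stokes' theorem,

$$v(\lambda,\epsilon)=\int_{\partial M_{\lambda,\epsilon}}\omega,\qquad\omega=u_1\,du_2\wedge\dots\wedge du_m.$$

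By Lemma 9 and Ehresmann's theorem for pairs, the $X_{\lambda,\epsilon}$ form a locally trivial bundle over $\mathcal D\times\{0<|\epsilon|<r\}$. Put $\epsilon=e^\tau$ and $\mathbb H=\{\operatorname{Re}\tau<\log r\}$. Since $\mathcal D\times\mathbb H$ is simply connected, our cycles extend to a locally constant family of homology classes over it.

The integral $W(\lambda,\tau)$ of $\omega$ over these classes is holomorphic [21]. Indeed, it is locally the integral of $\frac1{2\pi i}\frac{d_ug}{g}\wedge\omega$ over a fixed tube around one cycle. For $\lambda\in\mathcal D_{\mathbb R}$ and real $\tau$, it equals $v(\lambda,e^\tau)$.

*Extracting the limit.* Fix $k$ and put $\kappa=2\pi ik$. Take the polynomial in $\nu$, of degree less than $k$, that agrees with $W(\lambda,\tau+\nu\kappa)$ at $\nu=0,\dots,k-1$. Let $c(\lambda,\tau)$ be its value at $\nu=-\tau/\kappa$. By Lagrange's formula, $c$ is holomorphic on $\mathcal D\times\mathbb H$. Fix $\tau_0\in\mathbb H$ and define the holomorphic function

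$$V^{(k)}(\lambda)=\int_0^1c(\lambda,\tau_0+\theta\kappa)\,d\theta.$$

Now fix $\lambda\in\mathcal D_{\mathbb R}$, and suppose (1) holds for $v(\lambda,\cdot)$ with this $k$. By the identity theorem,

$$W(\lambda,\tau+\nu\kappa)=\sum_{j<k}\alpha_j(e^{\tau/k})(\tau+\nu\kappa)^j$$

for all integers $\nu$, once $\operatorname{Re}\tau$ is sufficiently negative. The right side is a polynomial in $\nu$ of degree less than $k$. Hence $c(\lambda,\tau)=\alpha_0(e^{\tau/k})$ for these $\tau$.

It follows that $c(\lambda,\cdot)$ has period $\kappa$ on all of $\mathbb H$. By Cauchy's theorem, its mean over a period does not depend on $\tau_0$. This mean is the constant coefficient of $\alpha_0$, which is $V(\lambda)$. □

## 3.4 The Complexity of the Singular Locus

The polynomial $\Lambda$ may have enormous degree. Its individual branches are nevertheless easy to approximate.

**Lemma 11.** *Let $\varphi$ be holomorphic on an open ball of $\mathbb C^{n-1}$, with $\Lambda(\lambda',\varphi(\lambda'))\equiv0$. For every $\lambda_0'$ in a dense open subset of the ball, and every $k$, the Taylor polynomial of $\varphi$ of degree $k$ at $\lambda_0'$ has border complexity at most $\mathrm{poly}(n,T,k)$.*

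*Proof.* We first approximate $\varphi$ by roots of $Q$, and then compute those roots.

*Approximating the branch.* The hypothesis forces $\Lambda$, and hence $Q$, to involve $y$. Since $Q$ is squarefree, its discriminant with respect to $y$ is non-zero. Multiply this discriminant by the leading coefficient of $Q$ in $y$ and by $H_0$. Remove all factors of $\epsilon$, and call the result $H(\lambda',\epsilon)$. Then $H(\lambda',0)$ is a non-zero polynomial.

Outside a proper algebraic set of $\lambda'$, the polynomial $\Lambda(\lambda',\cdot)$ is non-zero and its distinct roots are locally given by a fixed number of holomorphic functions. Choose $\lambda_0'$ outside this set, with $H(\lambda_0',0)\ne0$. There are then a closed ball $\mathcal B$ about $\lambda_0'$ and $r,\rho_0>0$ such that, for all $\lambda'\in\mathcal B$,

$$H(\lambda',\epsilon)\ne0\ \text{ if }|\epsilon|\le r,\qquad\Lambda(\lambda',y)\ne0\ \text{ if }0<|y-\varphi(\lambda')|\le\rho_0.$$

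For $0<|\epsilon|\le r$, the roots of $Q(\lambda',\cdot,\epsilon)$ are simple and constant in number. They are therefore given by holomorphic functions on $\mathcal B$.

Fix $0<\rho\le\rho_0$. For small $\epsilon$, the polynomial $Q$ has no zero with $\lambda'\in\mathcal B$ and $|y-\varphi(\lambda')|=\rho$. By Hurwitz's theorem, it has a root within $\rho$ of $\varphi$ at $\lambda_0'$. Since $\mathcal B$ is connected, this root stays within $\rho$ of $\varphi$ throughout $\mathcal B$.

We thus obtain non-zero $\epsilon_\nu\to0$ and holomorphic roots $y_\nu$ of $Q(\lambda',\cdot,\epsilon_\nu)$ that converge uniformly to $\varphi$. Their Taylor coefficients converge too. It suffices to give the Taylor polynomial of each $y_\nu$ a circuit of size $\mathrm{poly}(n,T,k)$.

*Computing the approximation.* Fix $\nu$ and set $\epsilon=\epsilon_\nu$. Write $z=(y,u)$ and $\mathcal E(\lambda',z)=(g,\nabla_ug)$. By Lemma 9, there is a point $z_0$, with first coordinate $y_\nu(\lambda_0')$, at which $\mathcal E(\lambda_0',z_0)=0$. Moreover, $\Gamma\ne0$ there, because $H_0(\lambda_0',\epsilon)\neq0$.

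The Jacobian of $\mathcal E$ with respect to $z$ at this point is

$$J=\begin{pmatrix}\partial_yf&0\\ \partial_y\nabla_ug&\nabla_u^2g\end{pmatrix},\qquad\det J=\Gamma\ne0.$$

The implicit function theorem gives a holomorphic solution $z(\lambda')$ through $z_0$. Its first coordinate is a root of $Q$. As the roots are simple, that coordinate is $y_\nu$.

Define polynomial maps of $\lambda'$, starting from the constant $z_0$, by

$$z_{j+1}=z_j-J^{-1}\mathcal E(\lambda',z_j).$$

Let $\mathfrak m$ be the ideal of germs vanishing at $\lambda_0'$. We have $\mathcal E(\lambda',z_j)=(J+C_j)(z_j-z)$ for a matrix $C_j$ with entries in $\mathfrak m$. Induction gives $z_j\equiv z\pmod{\mathfrak m^{j+1}}$.

Each power $u_i^D$ is one generalized gate, and $\epsilon$, $z_0$ and $J^{-1}$ are constants. By the first part of Lemma 6, $z_k$ has a generalized circuit of size $\mathrm{poly}(n,T,k)$. The second part gives the required ordinary circuit. □

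*Proof of Theorem 7.* Index the non-constant terms of Lemma 8 by $\ell$, and let $C$ be the sum of the constant terms. Put $\Lambda_*=\prod_\ell\Lambda_\ell$. We first show that $\Lambda_*$ vanishes wherever $P$ does.

Suppose that $P(\lambda^*)=0$, $A(\lambda^*)\ne0$ and $\Lambda_*(\lambda^*)\ne0$ for some $\lambda^*\in\mathbb C^n$. Choose $\lambda^0\in U$, distinct from $\lambda^*$, with $\Lambda_*(\lambda^0)\ne0$. On the complex line through these two points, $\Lambda_*$ has finitely many zeros. Join the points by a simple polygonal arc in the line that avoids those zeros. A thin simply connected neighbourhood $\mathcal D$ of the arc satisfies Lemma 10 for every $\ell$, with a small ball $\mathcal D_{\mathbb R}\subseteq U$ about $\lambda^0$.

For almost every $\lambda\in\mathcal D_{\mathbb R}$, there is a $k$ such that

$$P(\lambda)\Big(C+\sum_\ell V_\ell^{(k)}(\lambda)\Big)=A(\lambda).$$

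Some single $k$ therefore works on a set of positive measure. Both sides are holomorphic, so the identity holds on all of $\mathcal D$. At $\lambda^*$ it gives $A(\lambda^*)=0$, a contradiction. Since $A$ and $P$ are coprime, the points with $A\ne0$ are dense in $\{P=0\}$, and the claim follows.

As $P$ is squarefree and has degree $d$ in $y$, there is a ball of $\mathbb C^{n-1}$ on which

$$P=c\prod_{i=1}^d\big(y-\varphi_i(\lambda')\big),$$

with $c$ constant and the $\varphi_i$ holomorphic. The product $\Lambda_*$ vanishes on the graph of $\varphi_i$, so one of its factors $\Lambda_\ell$ does. Choose $\lambda_0'$ satisfying Lemma 11 for all $d$ functions.

Replace each $\varphi_i$ by its Taylor polynomial of degree $d$ at $\lambda'_0$. The resulting product has border complexity $\mathrm{poly}(n,T,d)$, and its part of degree at most $d$ in $\lambda'-\lambda_0'$ is $P$. □

# 4 From Counting to Sampling

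An approximating circuit gives conditional probabilities that are very accurate but not exact. Bini [5] removed the parameter $\epsilon$ from an approximate algorithm by interpolation, at a cost that grows with its degree in $\epsilon$. Here that degree may be exponential. A sampler only needs the correct value in expectation, however, and one random value of $\epsilon$ is enough for that.

## 4.1 A Random Contour Point

**Lemma 12.** *Let $\psi$ be holomorphic near the disc $|\epsilon|\le2r$. Choose $j\in\{0,1,2,3\}$ and $t\in[-1,1]$ uniformly and independently, and put $\epsilon=r\,i^j(1+it)$. Then*

$$\mathbb E\Big[\frac4\pi\cdot\frac{\psi(\epsilon)}{1+it}\Big]=\psi(0).$$

*Proof.* The four values of $j$ parametrize the sides of a square about zero, on which $d\epsilon/\epsilon=i\,dt/(1+it)$. The expectation equals $\frac1{2\pi i}\oint\psi(\epsilon)\,d\epsilon/\epsilon$. □

## 4.2 Structure of the Algorithm

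Let $Z$ be as in Theorem 2 and let $K\subset(0,\infty)^n$ be compact. Take $F$ from Lemma 5, with $s=\underline L(Z)$.

For disjoint $I,O\subseteq[n]$, let $Z_{I,O}$ be the sum of the terms $a_S\lambda^S$ with $I\subseteq S$ and $S\cap O=\emptyset$. To compute it from $Z$, multiply the variables in $I$ by $\xi$, set those in $O$ to zero, and take the coefficient of $\xi^{|I|}$. By interpolation, $Z_{I,O}$ is a fixed linear combination of $n+1$ evaluations of $Z$. Define $F_{I,O}$ by the same combination of evaluations of $F$.

Call $(I,O)$ *feasible* if $Z_{I,O}$ is not the zero polynomial, in which case it is positive on $K$. For feasible $(I,O)$ and $a\notin I\cup O$, put

$$\psi(\lambda,\epsilon)=\frac{F_{I\cup\{a\},O}(\lambda,\epsilon)}{F_{I,O}(\lambda,\epsilon)}.$$

Then $\psi(\lambda,0)$ is the conditional probability that $a\in S$.

There are finitely many choices of $(I,O,a)$. We may therefore choose $\eta\in(0,1/2]$ so that each $\psi(\cdot,0)$ is identically zero, identically one, or lies in $[\eta,1-\eta]$ on $K$. We then choose $r>0$ so that, for all these choices, all $\lambda\in K$ and all $|\epsilon|\le2r$, the denominator of $\psi$ is non-zero and

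$$|\psi(\lambda,\epsilon)-\psi(\lambda,0)|\le\eta/4.\tag{2}$$

> **Algorithm 1:** contourSample$(\lambda)$
>
> **Input:** weights $\lambda\in K$
> **Output:** a sample from $\mu_\lambda$
>
> 1. Set $I\leftarrow\emptyset$ and $O\leftarrow\emptyset$.
> 2. For $a=1,\dots,n$, with $\psi$ defined by $(I,O,a)$:
>    - Compute $\tilde p\leftarrow\operatorname{Re}\psi(\lambda,r)$.
>    - If $\tilde p<\eta/2$, set $\beta\leftarrow0$. If $\tilde p>1-\eta/2$, set $\beta\leftarrow1$.
>    - Otherwise, draw $t$ and $\epsilon$ as in Lemma 12, and set $\displaystyle\beta\leftarrow\tilde p+\operatorname{Re}\Big[\frac4\pi\cdot\frac{\psi(\lambda,\epsilon)-\tilde p}{1+it}\Big]$.
>    - Add $a$ to $I$ with probability $\beta$, and to $O$ otherwise.
> 3. Return $I$.

**Lemma 13.** *Algorithm 1 is a sampler with run-time $O(n^2(n+s))$. Its output has distribution $\mu_\lambda$ for every $\lambda\in K$.*

*Proof.* Suppose the current pair $(I,O)$ is feasible, and let $p=\psi(\lambda,0)$. By (2), $|\tilde p-p|\le\eta/4$. The algorithm therefore identifies the cases $p=0$ and $p=1$ correctly.

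In the remaining case, $p\in[\eta,1-\eta]$. Here (2) gives

$$|\beta-p|\le\frac\eta4+\frac4\pi\cdot\frac\eta2<\eta,$$

so $\beta\in[0,1]$. Lemma 12, applied to $\psi(\lambda,\cdot)-\tilde p$, gives $\mathbb E\beta=p$. Thus $a$ is included with exactly its conditional probability, and the new pair is feasible. The chain rule gives the output distribution.

Complex numbers are stored as pairs of reals. The real and imaginary parts of each constant in the circuit are rational functions of $\operatorname{Re}\epsilon$ and $\operatorname{Im}\epsilon$, so each takes one computation node. Each of the $n$ rounds evaluates the circuit $O(n)$ times, at cost $O(n+s)$ per evaluation. □

The high-degree computation nodes are applied only to the seed $\epsilon$, never to the inputs. If the Laurent polynomials of Lemma 5 themselves have small circuits, as in the presentable border complexity of Bhargav, Dwivedi and Saxena [4], then the four arithmetic operations suffice.

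*Proof of Theorem 2.* The upper bound on $T$ is Lemma 13.

For the other bound, write $Z=\lambda^{S_0}P$, where no variable divides $P$. The polynomial $P$ is multi-affine, so it is squarefree and has degree at most $n$. Choose $S$ with $a_S>0$; necessarily $S_0\subseteq S$. The sampler returns $S$ with probability $a_S\lambda^{S\setminus S_0}/P$, and this fraction is in lowest terms. Theorem 7 bounds $\underline L(P)$, and hence $\underline L(Z)$. □

# 5 Perfect Sampling from the Potts Model

We regard $Z_G$ as a multi-affine polynomial in the edge weights. To prove Theorem 1, it remains to relate it to the permanent.

**Lemma 14.** *Fix $q\ge2$. For every $k\geq2$ there is a graph $G_k$, of maximum degree at most three and with $O_q(k^3)$ vertices, such that $\underline L(\operatorname{per}_k)\le(qk)^{O(1)}\big(1+\underline L(Z_{G_k})\big)$.*

*Proof.* First form a graph with vertices $r_1,\dots,r_q$ and *cells* $(i,j)\in[k]^2$, and the following edges.

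- Join each pair $r_c,r_{c'}$ with weight $0$.
- Join cell $(i,j)$ to $r_1$ with weight $a_{ij}\,z\,t^{2(k-1)}$, to $r_2$ with weight $1$, and to every other $r_c$ with weight $0$.
- Join each pair of cells sharing a row or column with weight $t$. There are $M=k^2(k-1)$ such edges.

In a colouring of non-zero weight, the $r_c$ have distinct colours and every cell agrees with $r_1$ or $r_2$. Let $S$ be the set of cells agreeing with $r_1$, and let $\gamma(S)$ count the edges inside $S$. The number of monochromatic edges between cells is $M-2(k-1)|S|+2\gamma(S)$. The partition function is therefore

$$q!\,t^M\sum_{S\subseteq[k]^2}t^{2\gamma(S)}z^{|S|}\prod_{(i,j)\in S}a_{ij}.$$

Its coefficient of $t^Mz^k$ is $q!\operatorname{per}(a)$.

Now replace each vertex of degree $e$ by a path on $e$ vertices, and attach one of its original edges to each. Give the $M'$ path edges weight $\xi$, and call the resulting graph $G_k$. The coefficient of $\xi^{M'}$ selects the colourings that are constant on every path, so it is the previous partition function.

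By interpolation in $\xi$, $t$ and $z$, the permanent is a linear combination of $(qk)^{O(1)}$ evaluations of $Z_{G_k}$. Every argument in these evaluations is a constant or a constant multiple of some $a_{ij}$. □

*Proof of Theorem 1.* Statement 2 clearly implies statement 1.

Assume statement 1. The set of monochromatic edges in a sample from $\mu_G$ has the distribution that Theorem 2 associates with the polynomial $Z_G$. Relabelling the leaves of the sampler shows that $\underline L(Z_{G_k})$ is polynomial in $k$. Lemma 14 then gives statement 3.

Assume statement 3, and consider the polynomial

$$Z_G^+=\sum_{x:V\to[q]}\ \prod_{v\in V}\lambda_{v,x(v)}\prod_{e\text{ monochromatic in }x}B_e.$$

For complete graphs this family is in $\mathrm{VNP}$. Indeed, it is the sum over $s\in\{0,1\}^{V\times[q]}$ of

$$\prod_v\Big(\sum_c\lambda_{v,c}\,s_{v,c}\prod_{c'\ne c}(1-s_{v,c'})\Big)\prod_{vw\in E}\Big(1+(B_{vw}-1)\sum_cs_{v,c}s_{w,c}\Big).$$

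Every other graph is obtained by setting some $B_e$ to one. Hence $\underline L(Z_G^+)$ is polynomial in $N$, uniformly over $G$.

The polynomial $Z_G^+$ is multi-affine, and each of its monomials determines a colouring. Apply Lemma 13 on the compact set where all $\lambda_{v,c}=1$ and all $B_e\in[B_0,B_1]$. This gives statement 2. □

**Corollary 15.** *Assume $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$. Consider the $q$-state Potts model, $q\ge2$, on $N$-vertex graphs of maximum degree at most three, with separate edge weights in $(0.9,1)$.*

1. *It can be sampled within total-variation distance $\delta$ using $O(N\log(N/\delta))$ Glauber updates in the worst case.*
2. *It can be sampled exactly using $O(N\log N)$ updates in expectation.*
3. *It has no exact sampler with polynomial worst-case run-time.*

*Proof.* The third claim is Theorem 1. The first two follow from a standard bounding chain argument [13].

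Every colour has conditional probability at least $0.9^3/q$ at every vertex. We may therefore couple the updates so that, with probability $0.729$, the new colour is uniform and independent of the neighbours.

Mark all vertices as unknown at the start. An updated vertex becomes known if this event occurs or if all its neighbours are known; otherwise it becomes unknown. If $w$ vertices are unknown, the expected change in $w$ is at most

$$-\frac wN+0.271\cdot\frac{3w}N=-0.187\,\frac wN.$$

All copies of the chain thus coalesce within $O(N\log(N/\delta))$ updates, with probability at least $1-\delta$. The coupling lemma gives the first claim, and coupling from the past [22] gives the second. □

# 6 Conclusion

Feng, Guo and Yin [10] expressed the belief that efficient perfect samplers exist whenever efficient approximate samplers do. The results of [12, 19] support this for expected run-time. For worst-case run-time in our model, the answer is governed by a different quantity. Mixing times depend on the behaviour of the distribution at the given weights. A sampler with a deadline is constrained by the complex zeros of the partition function, however far away they lie, and its cost is polynomially equivalent to the border complexity of that function.

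Theorem 2 applies to other models without change. For example, exact bounded-time sampling of weighted perfect matchings of $K_{k,k}$, with weights in any fixed neighbourhood of one, is possible in polynomial time in our model if and only if $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$.

Three questions remain open. First, if computation nodes are limited to real constants and the four arithmetic operations, we have shown only that $\mathrm{VP}=\mathrm{VNP}$ suffices for a polynomial-time Potts sampler and that $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$ is necessary. We do not know whether the equivalence survives this restriction. Second, we have not treated roots, exponentials or logarithms, and so have not covered Gaussian or exponential seeds. Third, our lower bound needs the edge weights to vary independently. With one common weight and a fixed graph, the partition functions are univariate polynomials, which a non-uniform sampler can simply store. A lower bound for that case, with continuous seeds, would have to use the fact that a single program serves all graphs.

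# References

[1] A. Alder. *Grenzrang und Grenzkomplexität aus algebraischer und topologischer Sicht*. PhD thesis, Universität Zürich, 1984.

[2] Anonymous (candidate 1040555). *Perfect Sampling from the Anti-Ferromagnetic Potts Model*. M.Sc. thesis, University of Oxford, 2020.

[3] S. Bhandari and S. Chakraborty. Improved bounds for perfect sampling of k-colorings in graphs. In *STOC*, pages 631–642, 2020.

[4] C. S. Bhargav, P. Dwivedi, and N. Saxena. Learning the coefficients: a presentable version of border complexity and applications to circuit factoring. In *STOC*, 2024.

[5] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97, 1980.

[6] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738, 2026.

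[7] P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4(4):369–396, 2004.

[8] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[9] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44(4):884–888, 2000.

[10] W. Feng, H. Guo, and Y. Yin. Perfect sampling from spatial mixing. arXiv:1907.06033, 2019.

[11] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[12] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[13] M. Huber. Perfect sampling using bounding chains. *The Annals of Applied Probability*, 14(2):734–753, 2004.

[14] M. Jerrum. A very simple algorithm for estimating the number of k-colorings of a low-degree graph. *Random Structures & Algorithms*, 7(2):157–165, 1995.

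[15] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[16] E. Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*, pages 375–412. JAI Press, 1989.

[17] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, pages 357–428. Academic Press, 1976.

[18] P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *ISSAC*, pages 259–266, 2019.

[19] H. Liu, C. Wang, Y. Yin, and C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

[20] K. D. Mulmuley and M. Sohoni. Geometric complexity theory I: an approach to the P vs. NP and related problems. *SIAM Journal on Computing*, 31(2):496–526, 2001.

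[21] F. Pham. *Singularities of Integrals: Homology, Hyperfunctions and Microlocal Analysis*. Springer, 2011.

[22] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

[23] L. G. Valiant. Completeness classes in algebra. In *STOC*, pages 249–261, 1979.
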